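# A Short Convergence Proof for $l_1$-Norm-Based Low-Rank Matrix Approximation by the Dual Alternating Rectified Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*— The method $l_1$-ARG$_D$ of Kim *et al.* approximates a matrix in the $l_1$-norm by updating two low-rank factors in turn. Its convergence theorem states that, from any initial point, the iterates are bounded and all their accumulation points are subspace-wise local minima. The original proof uses five propositions, the closedness of exact line-search, and Zangwill's global convergence theorem. We give a direct proof under the assumptions of that proof: the line-search is exact, the proximal parameter is bounded away from zero, and each direction passes a duality-gap test measured from the zero direction. The test bounds two nonnegative quantities by a multiple of the decrease in cost. Both therefore tend to zero, and the Cauchy–Schwarz inequality finishes the argument.**

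***Index Terms*— Alternating rectified gradient method, dual certificate, global convergence, $l_1$-norm, low-rank matrix approximation.**

## I. Introduction

Fitting a product $PX$ of two thin matrices to a data matrix $Y$ in the $l_1$-norm is a standard way to recover low-rank structure in the presence of outliers. The cost is convex in each factor, which suggests alternating updates. It is neither smooth nor jointly convex, however, so the limiting behavior of such updates requires proof.

Kim *et al.* [1] introduced $l_1$-ARG$_D$, which orthonormalizes one factor, finds a direction for the other from an inexactly solved proximal problem, and performs a line-search. They analyzed it through Zangwill's theorem [2]. This route requires compactness, strict descent, continuity of the exact proximal solution, continuity of a ratio of decreases, and closedness of the direction and line-search mappings. We know of no other proof for this method.

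Bonettini *et al.* [3] and Lee and Wright [4] studied proximal methods with the same kind of relative accuracy condition, including its verification by a dual lower bound. Drusvyatskiy and Paquette [5] used approximate dual solutions to analyze inexact prox-linear methods. These analyses update all variables together and involve neither alternation nor orthonormalization.

Grippo and Sciandrone [6] showed that limit points of exact two-block minimization of a smooth function are critical, even when the block minimizers are not unique. Gorski *et al.* [7] surveyed alternating minimization of biconvex functions, where subspace-wise local minima are called partial optima. We borrow from this literature the observation that, with two blocks, each iterate is adjacent to an update of either block.

Our proof starts from the classical optimality certificate of $l_1$ regression. If a matrix $W$ with entries in $[-1,1]$ satisfies

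$$\langle W,Y-PX\rangle=\|Y-PX\|_1,\qquad P^TW=0 \tag{1}$$

then $X$ is optimal for the given $P$. We observe that the test in $l_1$-ARG$_D$ measures how far its dual variable is from satisfying these two equations. The algorithm thus produces its own certificates, and the convergence proof needs no exact proximal solution and no point-to-set mapping.

Section II specifies the method, and Section III contains the entire proof. Section IV, on which the proof does not depend, compares the three forms of the test that appear in [1].

## II. Preliminaries

Let $Y\in\mathbb R^{m\times n}$ and $1\le r\le\min(m,n)$. The cost is

$$J(P,X)=\|Y-PX\|_1,\qquad P\in\mathbb R^{m\times r},\ X\in\mathbb R^{r\times n}$$

where $\|\cdot\|_1$ is the entry-wise $l_1$-norm. Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and let $\mathcal B$ be the set of $m\times n$ matrices with entries in $[-1,1]$. Then

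$$\langle W,A\rangle\le\|A\|_1\qquad\text{for all } W\in\mathcal B. \tag{2}$$

Fix $0<\beta\le1$ and $\eta_{\min}>0$. Starting from any $(P_0,X_0)$, the method alternates $P$-steps and $X$-steps. Step $k$ takes $(P_k,X_k)$ to $(P_{k+1},X_{k+1})$, so one outer iteration of [1] consists of two steps. Put

$$R_k=Y-P_kX_k,\qquad J_k=\|R_k\|_1.$$

An $X$-step has three parts.

1) *Rectification:* Take a QR decomposition $P_k=Q_kT_k$ with $Q_k^TQ_k=I_r$. The matrix $T_k$ may be singular.

2) *Direction:* For some $\eta_k\ge\eta_{\min}$, define the primal and dual functions

$$f_k(\Delta)=\|R_k-Q_k\Delta\|_1+\frac{1}{2\eta_k}\|\Delta\|_F^2$$

$$g_k(W)=\langle W,R_k\rangle-\frac{\eta_k}{2}\|Q_k^TW\|_F^2.$$

Find $\Delta_k\in\mathbb R^{r\times n}$ and $W_k\in\mathcal B$ that pass the test

$$J_k-f_k(\Delta_k)\ge\beta\,\bigl(J_k-g_k(W_k)\bigr). \tag{3}$$

3) *Line-search:* Choose $\alpha_k$ minimizing $\|R_k-\alpha Q_k\Delta_k\|_1$, and set $P_{k+1}=Q_k$ and $X_{k+1}=T_kX_k+\alpha_k\Delta_k$.

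A $P$-step is the same procedure applied to the transposed problem $Y^T\approx X^TP^T$.

The functions $f_k$ and $g_k$ are those of [1, eqs. (39) and (42)], with dual variable $V=\eta_kW$. Since $f_k(0)=J_k$, the test (3) is the first inequality of [1, eq. (50)], which defines the direction mapping in the convergence proof of [1]. How the pair $(\Delta_k,W_k)$ is computed plays no role below.

## III. Proof of Convergence

*Definition 1 (Subspace-Wise Local Minimum [1]):* A pair $(P,X)$ is a subspace-wise local minimum if $J(P,X)\le J(P,Z)$ for all $Z\in\mathbb R^{r\times n}$ and $J(P,X)\le J(U,X)$ for all $U\in\mathbb R^{m\times r}$.

Global convergence is meant in Zangwill's sense, which is the sense in which [1] argues for it. It concerns every convergent subsequence and does not assert that the factors have a single limit.

*Theorem 1:* For any $Y$ and any initial pair, let $(P_k,X_k)$ be generated as in Section II. Then the following hold.

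1) The costs $J_k$ are nonincreasing and converge to some $J_*$.
2) The sequence $(P_k,X_k)$ is bounded.
3) Every accumulation point is a subspace-wise local minimum with cost $J_*$.

*Proof:* 1) Consider an $X$-step. The line-search does at least as well as $\alpha=1$, so $J_{k+1}\le f_k(\Delta_k)$. Hence (3) gives

$$\frac{J_k-J_{k+1}}{\beta}\ \ge\ \bigl(J_k-\langle W_k,R_k\rangle\bigr)+\frac{\eta_{\min}}{2}\|Q_k^TW_k\|_F^2. \tag{4}$$

Both terms on the right are nonnegative, the first by (2). The transposed inequality holds for $P$-steps. Thus $J_k$ is nonincreasing and has a limit $J_*\ge0$. The left side of (4) then tends to zero, so along the $X$-steps

$$\langle W_k,R_k\rangle\to J_*,\qquad Q_k^TW_k\to0. \tag{5}$$

2) For $k\ge1$, one of $P_k$ and $X_k^T$ has orthonormal columns. Its Frobenius norm is $\sqrt r$, and that of the other factor is

$$\|P_kX_k\|_F\le\|Y\|_F+\|R_k\|_1\le\|Y\|_F+J_0.$$

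3) Let $(P_k,X_k)\to(\bar P,\bar X)$ along a subsequence. By continuity, $J(\bar P,\bar X)=J_*$. Fix any $Z\in\mathbb R^{r\times n}$.

One of the steps $k-1$ and $k$ is an $X$-step. Call it $j$. Then $P_k=Q_j$ if $j=k-1$, and $P_k=Q_jT_j$ if $j=k$. In either case, the columns of

$$E_k=P_jX_j-P_kZ$$

lie in the range of $Q_j$, so $E_k=Q_jQ_j^TE_k$. By (2) and the Cauchy–Schwarz inequality,

$$J(P_k,Z)=\|R_j+E_k\|_1\ \ge\ \langle W_j,R_j\rangle-\|Q_j^TW_j\|_F\,\|E_k\|_F. \tag{6}$$

The matrices $E_k$ are bounded by part 2), so the right side tends to $J_*$ by (5). Therefore $J(\bar P,Z)\ge J_*=J(\bar P,\bar X)$. The transposed argument, using the $P$-steps, gives $J(U,\bar X)\ge J(\bar P,\bar X)$ for every $U$. ∎

Parts 2) and 3) imply that the distance from $(P_k,X_k)$ to the set of subspace-wise local minima tends to zero. Strict descent also follows. If an $X$-step leaves the cost unchanged, both terms on the right of (4) vanish, and (6) with $j=k$ shows that $X_k$ was already optimal for $P_k$. The same holds for $P$-steps.

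The proof makes no rank assumption on the iterates or their limits, and it does not use the upper bound $\eta_{\max}$ imposed in [1]. It also applies to any step size that does at least as well as $\alpha=1$.

## IV. Forms of the Stopping Test

### A. Primal Form

The proof in [1] also uses (3) with $g_k(W_k)$ replaced by $\min f_k$. The following standard duality fact shows that Theorem 1 covers this form too. We drop the index $k$.

*Proposition 1:* $\min_\Delta f(\Delta)=\max_{W\in\mathcal B}g(W)$, and both extrema are attained.

*Proof:* For $W\in\mathcal B$ and any $\Delta$, (2) and completing the square give

$$f(\Delta)\ge\langle W,R-Q\Delta\rangle+\frac{1}{2\eta}\|\Delta\|_F^2\ge g(W). \tag{7}$$

Let $W^*$ maximize $g$ on the compact convex set $\mathcal B$, and put $\Delta^*=\eta Q^TW^*$. The second inequality in (7) is an equality at $(\Delta^*,W^*)$. Since $\nabla g(W^*)=R-Q\Delta^*$, first-order optimality says that $W^*$ maximizes $\langle W,R-Q\Delta^*\rangle$ on $\mathcal B$. This maximum is $\|R-Q\Delta^*\|_1$, so the first inequality is an equality as well. ∎

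Consequently, a direction passes the primal test exactly when it passes (3) for some $W\in\mathcal B$. Moreover, $(\Delta^*,W^*)$ always passes (3), so a step as in Section II always exists.

### B. Form Based on Successive Inner Iterates

In describing the inner loop, Kim *et al.* state the test [1, eq. (49)] as

$$\frac{f(\Delta^{(i)})-f(\Delta^{(i+1)})}{f(\Delta^{(i)})-g(W^{(i+1)})}\ge\beta \tag{8}$$

where $i$ counts inner iterations. They then pass to (3), on which their convergence proof is based. This passage is valid when $f(\Delta^{(i)})\le f(0)$, but not in general. The following example shows that the theorem must be read with (3), because it fails with (8) alone.

Let $r=1$, $\eta=\eta_{\min}=1$, $\epsilon=1/30$, and $\mathbf 1=(1,1,1)^T$. Take $P=Q=\mathbf 1/\sqrt3$, $X=\sqrt3\,\mathbf 1^T$, and $Y=PX+R$, where

$$R=\begin{pmatrix}1&-\epsilon&0\\0&-\epsilon&0\\0&-\epsilon&0\end{pmatrix}.$$

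The inner loop [1, eqs. (47) and (48)] starts at $W^{(0)}=0$. It obtains $W^{(i+1)}$ by clipping the entries of $R+W^{(i)}-QQ^TW^{(i)}$ to $[-1,1]$, and it sets $\Delta^{(i)}=Q^TW^{(i)}$. Here $W^{(1)}=R$, and $W^{(2)}$ is $R$ with its first column replaced by $(1,-\tfrac13,-\tfrac13)^T$. With $c=3\epsilon^2/2$, the values are as follows.

| $i$ | Each row of $Q\Delta^{(i)}$ | $f(\Delta^{(i)})$ | $g(W^{(i)})$ |
|---|---|---|---|
| 0 | $(0,0,0)$ | $11/10$ | $0$ |
| 1 | $(1/3,-\epsilon,0)$ | $3/2+c$ | $5/6+c$ |
| 2 | $(1/9,-\epsilon,0)$ | $61/54+c$ | $53/54+c$ |

The ratio in (8) is negative for $i=0$ and equals $5/7$ for $i=1$. Hence $\Delta^{(2)}$ is accepted whenever $\beta\le5/7$. However,

$$\|R-\alpha Q\Delta^{(2)}\|_1=\Bigl|1-\frac\alpha9\Bigr|+\frac{2|\alpha|}{9}+\frac{|1-\alpha|}{10}\ge\frac{11}{10}+\frac{|\alpha|}{90}$$

so the line-search returns $\alpha=0$. A $P$-step can only add a constant to each row of $R$. Every row has the unique median $0$, so this step also leaves $R$ unchanged. Rectification merely rescales the factors. The product therefore remains $\mathbf 1\mathbf 1^T$ forever, at cost $11/10$, although changing the second entry of $X$ would lower the cost to $1$.

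## V. Conclusion

We have proved the convergence theorem for $l_1$-ARG$_D$ under the assumptions of its original proof, namely the test (3), exact line-search, and a positive lower bound on the proximal parameter. Inequality (4) shows that the dual variables become optimality certificates in the limit, and inequality (6) applies them to every accumulation point. An implementation that relies on this guarantee should use the test (3) rather than (8).
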